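# MINIMAX-OPTIMAL GENERATION OF DISCRETE RANDOM VARIABLES FROM A GENERATING FUNCTION OR FROM MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact generation of a nonnegative integer-valued random variable $X$, with real arithmetic, when its law is available only through an oracle. From the generating function, every law can be generated with at most $1+(1+\epsilon)EX$ expected evaluations. Among algorithms valid for all laws, the minimax cost over laws with mean at most $\mu>0$ is exactly $1+\mu$. From the moments, a single algorithm generates every law that its moments determine. When $E\exp((X/\sigma)^\alpha)\le2$, with $\alpha>1/2$ fixed and $\sigma\ge1$, the expected order of the highest moment it uses is $O(\sigma^{2\alpha/(2\alpha-1)})$. This rate is optimal in the worst case. For $\alpha\le1/2$ and large $\sigma$, no algorithm has bounded expected order on this class.

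**Table of contents.**

1. Introduction.
2. Generation from lower bounds.
3. Interpolation of the generating function.
4. The interpolation algorithm and its expected cost.
5. A lower bound for the number of evaluations.
6. The moment problem.
7. Expected cost per random variate in the moment problem.
8. Lower bounds in the moment problem.
9. References.

**Keywords and phrases.** Random variate generation, generating function, moment problem, interpolation, oracle complexity. **AMS Subject Classifications.** Primary 65C10. Secondary 44A60, 68Q17.

## 1. Introduction.

Let $p=(p_0,p_1,\ldots)$ be a law on the nonnegative integers, with generating function $k(s)=\sum_i p_is^i$. Devroye (1991) showed how to generate a random variable $X$ with exactly this law from values of $k$ alone. He also solved the problem when only the moments are given, provided that $k(s)<\infty$ for some $s>2$. We improve both results and prove matching lower bounds.

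In the table below, the cost is the number of evaluations of $k$, or the number of moments requested. The constant $c$ is that of a rejection algorithm.

| ORACLE | QUESTION | DEVROYE (1991) | THIS PAPER |
|---|---|---|---|
| $k$ | Expected cost, no side information | $O(1+EX^3)$ plus an entropy-like term | at most $1+(1+\epsilon)EX$ (Theorem 1) |
| $k$ | Lower bound, algorithms valid for all laws | none | $1+\mu$ in the worst case over $EX\le\mu$ (Theorem 2) |
| Moments | Laws covered | $k(s)<\infty$ for some $s>2$ | all determinate laws (Theorem 3) |
| Moments | Expected cost if $k(s)<\infty$ for some $s>3$ | at most $c+k(3)$ | $O(1+\log k(3))$ (Theorem 4) |
| Moments | Expected cost if $Ee^{(X/\sigma)^\alpha}\le2$, $\alpha>1/2$, $\sigma\ge1$ | no bound for the class | $O(\sigma^{2\alpha/(2\alpha-1)})$ (Theorem 4) |

Theorem 5 shows that the last rate cannot be improved when cost is measured by the highest order requested. It also shows that the restriction $\alpha>1/2$ is needed for large $\sigma$.

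Devroye also gives a rejection algorithm that uses $k$ together with a known dominating vector $cq_i\ge p_i$. Its leading cost is $c\sum_i(i+1)q_i$, which is at least $1+EX$. Theorem 1 comes arbitrarily close to $1+EX$ without such a vector.

Other work uses different information or gives approximate answers. Abate and Whitt (1992) invert generating functions numerically. Barabesi and Pratelli (2012) give a rejection method based on integrals of the characteristic function, and Shmerling (2015) treats rational generating functions. Devroye (1989) considers generation from moments or Fourier coefficients in the continuous case. Freer and Roy (2012) show that a law on the unit cube is computable from its moments. We are not aware of earlier lower bounds for either of the two oracles considered here.

We assume exact real arithmetic. An *algorithm* has a random seed whose distribution is arbitrary but does not depend on $p$. At each step it makes a query or returns an integer, according to a jointly measurable function of the seed and the earlier answers. It is *exact for $p$* if it halts with probability one and its output has law $p$. All bounds concern the generation of one variate. We do not address rounding errors or optimize the absolute constants. Logarithms are natural, and $I_m$ is the indicator function of $\{m\}$.

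## 2. Generation from lower bounds.

Both of our algorithms work in stages. Stage $n$ makes one query and computes a finite list $L_n$ of pairs $(m,c)$ with $c\le p_m$. The lists are not random. Whenever the best known lower bound for $p_m$ increases, the increment is assigned to $m$ as a new piece of the unit interval.

```
Generate U uniformly on (0,1].  Set l(m) ← 0 for all m.
for n = 1,2,... do
    Make query number n and compute the list L_n.
    for each (m,c) in L_n with c > l(m) do
        U ← U − (c − l(m));  l(m) ← c
        if U ≤ 0 then return m
```

This is a standard device, related to the series method (Devroye, 1986) and to the construction of Knuth and Yao (1976). Let $N$ be the stage at which the algorithm halts. Let $\ell_n(m)$ be the maximum of $0$ and all bounds for $p_m$ in $L_1,\ldots,L_n$.

LEMMA 1. *The probability that $m$ is returned by the end of stage $n$ is $\ell_n(m)$. Hence $P(N>n)=1-\sum_m\ell_n(m)$. The algorithm is exact if and only if it halts with probability one, that is, if and only if $\ell_n(m)\uparrow p_m$ for every $m$.*

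PROOF. The increments correspond to disjoint consecutive intervals. These fit in $(0,1]$ because $\sum_m\ell_n(m)\le\sum_mp_m=1$. The intervals assigned to $m$ in the first $n$ stages have total length $\ell_n(m)$. The last assertion follows from $\ell_n(m)\le p_m$. □

## 3. Interpolation of the generating function.

Devroye estimates each $p_m$ by a finite difference and refines the estimate by changing the step size, which calls for new evaluations. We use a single sequence of nodes, so that every evaluation contributes to every estimate.

For $x=(x_1,\ldots,x_n)$, let $e_b(x)$ and $h_a(x)$ be the elementary and complete homogeneous symmetric polynomials. Thus $e_0=h_0=1$, and $e_b=0$ for $b>n$.

LEMMA 2. *Interpolation bounds. Let $x_1,\ldots,x_n$ be distinct points of $[0,1]$, and let $Q$ be the polynomial of degree less than $n$ that agrees with $k$ at these points. Suppose that $0\le m<n$ and that $b=n-m$ is even. Then the coefficient $c$ of $s^m$ in $Q$ satisfies*

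$$0\le p_m-c\le e_b(x)\sum_{a=0}^\infty p_{n+a}h_a(x).$$

PROOF. The coefficient $c$ is a finite linear combination of values of $k$, so we may interpolate the series term by term. Powers $s^i$ with $i<n$ are reproduced. The power $s^{n+a}$ is replaced by its remainder on division by $\omega(s)=\prod_j(s-x_j)$.

Expanding $s^{n+a}/\omega(s)$ in powers of $1/s$ shows that the quotient is $\sum_{l=0}^ah_{a-l}s^l$. Since $b$ is even, the coefficient of $s^m$ in the remainder is therefore

$$-\sum_{l=0}^a(-1)^lh_{a-l}e_{b+l}.\tag{1}$$

Write $h_ae_b$ as the sum of the monomials $x_{j_1}\cdots x_{j_b}x_{t_1}\cdots x_{t_a}$ over $j_1<\cdots<j_b$ and $t_1\le\cdots\le t_a$. Let $H(a,b)$ be the part of this sum with $j_1\le t_1$, or the whole sum if $a=0$. In each remaining term, move $t_1$ to the front of the $j$'s. This gives

$$h_ae_b=H(a,b)+H(a-1,b+1),\qquad H(-1,\cdot)=0,$$

which is Pieri's rule for hook Schur functions (Macdonald, 1995). Thus (1) telescopes to $-H(a,b)$, and $0\le H(a,b)\le h_ae_b$. Multiply by $p_{n+a}$ and sum over $a$. □

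## 4. The interpolation algorithm and its expected cost.

Fix $\epsilon\in(0,1]$, and put

$$\delta=\frac{\epsilon}{3},\qquad s_j=\frac{\delta}{j(j+1)}\quad(j\ge1).$$

Let $Q_n$ interpolate $k$ at $s_1,\ldots,s_n$. Let $Q_n^*$ interpolate it at these points and at $1$, where $k(1)=1$ is known without a query. Starting from $Q_0=0$ and $\omega_0=1$, stage $n$ is as follows.

```
Evaluate k(s_n).
Q_n  ← Q_{n−1} + (k(s_n) − Q_{n−1}(s_n)) ω_{n−1} / ω_{n−1}(s_n)
ω_n  ← (s − s_n) ω_{n−1}
Q*_n ← Q_n + (1 − Q_n(1)) ω_n / ω_n(1)
L_n consists of
    (m, coefficient of s^m in Q_n) for m = n−2, n−4, ..., m ≥ 0,
    (n−1, coefficient of s^(n−1) in Q*_n).
```

By Lemma 2, all these coefficients are lower bounds. For the last one, there are $n+1$ nodes and $b=2$.

THEOREM 1. *The interpolation algorithm is exact for every law $p$. Its output $X$ and its number $N$ of evaluations satisfy $N\ge X+1$ and*

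$$E(N-X-1)\le\min(\epsilon EX,\ 1+\epsilon).$$

*For every even $b\ge2$, we have $P(N>X+b)\le\frac32\delta^b/b!$. The algorithm uses one uniform variate and $O(N^2)$ arithmetic operations.*

PROOF. The nodes sum to $\delta\le1/3$. For the infinite sequence $s_1,s_2,\ldots$, we therefore have

$$e_b\le\frac{\delta^b}{b!},\qquad\sum_{a\ge0}h_a=\prod_j(1-s_j)^{-1}\le\frac1{1-\delta}\le\frac32.$$

For even $b\ge2$, Lemma 2 gives

$$p_m-\ell_{m+b}(m)\le\frac{\delta^b}{b!}\sum_{a\ge0}p_{m+b+a}h_a.$$

The right side tends to zero as $b\to\infty$, so the algorithm is exact. Summing over $m$ and using Lemma 1, we obtain

$$P(N>X+b)\le\frac32\,\frac{\delta^b}{b!}\,P(X\ge b).\tag{2}$$

Consequently,

$$\sum_{j\ge2}P(N>X+j)\le3(\cosh\delta-1)P(X\ge2)\le\delta P(X\ge2).\tag{3}$$

Next, apply Lemma 2 to $Q_{m+1}^*$. Adjoining the node $1$ replaces $e_2$ by $e_2+e_1\le\delta^2/2+\delta$. It replaces $h_a$ by $h_0+\cdots+h_a\le3/2$. Hence

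$$p_m-\ell_{m+1}(m)\le\tfrac74\,\delta\,P(X\ge m+2).$$

Summing over $m$ gives

$$P(N>X+1)\le\min(\tfrac74\delta EX,\ 1).\tag{4}$$

No bound for $p_m$ is listed before stage $m+1$, so $N\ge X+1$. Adding (3) and (4) gives the bound on $E(N-X-1)$. Finally, stage $n$ requires $O(n)$ arithmetic operations. □

In particular, $EN\le EX+3$ for every law. By (2), the expected arithmetic cost is $O(1+EX^2)$.

## 5. A lower bound for the number of evaluations.

We now show that the cost $1+EX$ cannot be lowered, even by choosing the nodes adaptively and at random. In this section queries are allowed at any $s\ge0$. We write $k_q$ for the generating function of a vector $q$.

Fix an integer $L\ge1$, and let $T=2L$. Let $V$ be the affine space of real vectors $(q_0,\ldots,q_T)$ with sum one. Let $\mathcal L\subset V$ be the open set of positive vectors whose ratios $p_{i+1}/p_i$ are strictly increasing. The first lemma says that $m$ evaluations cannot certify that $p_m>0$ for such a vector.

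LEMMA 3. *Removal of an atom. Let $p\in\mathcal L$ and $0\le m<L$, and let $x_1,\ldots,x_m\ge0$. There is $q\in V$ with $q_m=0$, with $q_i>0$ for $i\ne m$, and with $k_q(x_j)=k_p(x_j)$ for all $j$.*

PROOF. Choose $\rho>0$ strictly between $p_m/p_{m-1}$ and $p_{m+1}/p_m$, reading the first ratio as zero when $m=0$. Then $p_i>p_m\rho^{i-m}$ for all $i\ne m$. Put

$$W(s)=(1-s)\prod_{j=1}^m(s-x_j)=\sum_{i=0}^{m+1}w_is^i.\tag{5}$$

Here $w_{m+1}=-1$ and $w_m=1+\sum_jx_j>0$. If $r$ maximizes $w_r\rho^{-r}$, it follows that $r\le m$ and $w_r>0$. Define $q$ by

$$k_q(s)=k_p(s)-\frac{p_m}{w_r}s^{m-r}W(s).$$

This polynomial has degree at most $T$. It agrees with $k_p$ at $1$ and at every $x_j$, and $q_m=0$. For $i\ne m$, the choice of $r$ gives $q_i\ge p_i-p_m\rho^{i-m}>0$. □

The vector $q$ depends on the nodes. When the nodes are random, each particular choice may have probability zero, so Lemma 3 is not enough by itself. We overcome this by proving the bound for almost every $p$. Below, "null" refers to Lebesgue measure on the affine space in question.

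LEMMA 4. *Adaptive queries and null sets. Let $A$ be an affine space of finite dimension greater than $m$. Define $Y:A\to\mathbb R^m$ successively by $y_j=\lambda_j(q)$, where the affine function $\lambda_j$ depends in a Borel manner on $y_1,\ldots,y_{j-1}$. Assume that, for every $y\in\mathbb R^m$, the linear parts of $\lambda_1,\ldots,\lambda_m$ are independent. Then each $A_y=Y^{-1}(y)$ is an affine subspace. A Borel set $F\subset A$ is null if and only if $F\cap A_y$ is null in $A_y$ for almost every $y$.*

PROOF. Once $y$ is fixed, so are all the $\lambda_j$, and $A_y$ is the solution set of $m$ independent affine equations. It can be parametrized in a Borel manner in $y$. By Tonelli's theorem, the set of $y$ for which $F\cap A_y$ is not null is therefore Borel.

Now use induction on $m$, the case $m=0$ being trivial. By Fubini's theorem, $F$ is null if and only if its section by $\{\lambda_1=y_1\}$ is null for almost every $y_1$. Apply the induction hypothesis inside each such hyperplane, and use Fubini's theorem in $y$. □

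THEOREM 2. *Consider any algorithm that evaluates $k$ and is exact for all finitely supported laws. For almost every $p\in\mathcal L$,*

$$P(N\le X<L)=0.$$

*Consequently, for every $\mu>0$,*

$$\inf\ \sup_{p:\,EX\le\mu}EN=1+\mu,$$

*where the infimum is over all algorithms that are exact for every law.*

PROOF. Fix $m<L$. We may assume that the algorithm never repeats a node or asks for $k(1)$, and that its rules are defined for all real answers. For a fixed seed, let $Y(q)\in\mathbb R^m$ be the vector of the first $m$ answers. If fewer queries are made, we pad the run with new nodes. Let $B\subset\mathbb R^m$ be the set of answer vectors for which the algorithm returns $m$ after at most $m$ evaluations. Both $Y$ and $B$ depend on the seed.

Put

$$V^0=\{q\in V:q_m=0\},\qquad\Phi=\{q\in V^0:q_i>0\text{ for all }i\ne m\}.$$

We first check that Lemma 4 applies to $V^0$, and hence also to $V$. Suppose a polynomial with exponents in $\{0,\ldots,m-1,m+1\}$ vanishes at the $m$ nodes and at $1$. It is then a constant multiple of (5). Since $w_m\ne0$, it is zero. Such polynomials therefore take arbitrary values at these $m+1$ points. Taking the value zero at $1$ proves the required independence.

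For each $q\in\Phi$, exactness gives $P(Y(q)\in B)\le q_m=0$. By Fubini's theorem, $\Phi\cap Y^{-1}(B)$ is null in $V^0$ for almost every seed. Fix such a seed.

By Lemma 4, for almost every $y\in B$ the set $\Phi\cap V^0_y$ is null in $V^0_y$. It is relatively open, so it is empty. For these $y$, Lemma 3 shows that $\mathcal L\cap V_y$ is empty as well. Lemma 4, now applied to $V$, shows that $\mathcal L\cap Y^{-1}(B)$ is null in $V$.

One more application of Fubini's theorem gives $P(X=m,\ N\le m)=0$ for almost every $p\in\mathcal L$. Taking the union over $m<L$ proves the first assertion.

It follows that

$$EN\ge\sum_{m<L}(m+1)p_m$$

on a dense subset of $\mathcal L$. Let $g$ be the geometric law on $\{0,1,\ldots\}$ with mean $\mu$. Its normalized restriction to $\{0,\ldots,T\}$ has mean less than $\mu$. This restriction lies in the closure of $\mathcal L$, as one sees by multiplying it by $e^{\eta i^2}$, normalizing, and letting $\eta\downarrow0$. Hence

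$$\sup_{EX\le\mu}EN\ge\sum_{m<L}(m+1)g_m.$$

The right side tends to $1+\mu$ as $L\to\infty$. The opposite inequality for the infimum follows from Theorem 1 by letting $\epsilon\downarrow0$. □

## 6. The moment problem.

From now on, all moments of $p$ are finite, and a query returns $EX^j$ for a chosen $j$. We let $N$ be the highest order requested. The first $n$ factorial moments and the first $n$ ordinary moments determine each other, so the results hold for either oracle. Our algorithm requests orders $1,\ldots,N$ once each, so for it $N$ is also the number of queries.

Let $\mathcal S$ be the set of laws on the nonnegative integers with the same moments as $p$. Put

$$\pi(m)=\inf_{q\in\mathcal S}q_m.$$

Call $p$ *determinate* if $\mathcal S=\{p\}$. This is equivalent to $\sum_m\pi(m)=1$, and it holds in particular if $p$ is determinate among all laws on the half-line.

A *minorant for $m$* is a polynomial $f$ with $f\le I_m$ on the nonnegative integers. It gives the lower bound $Ef(X)\le p_m$, which can be computed from the moments. Such bounds are familiar from the linear programming approach to Bonferroni inequalities (Prékopa, 1990). The next lemma uses the classical extension argument of M. Riesz (see Akhiezer, 1965).

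LEMMA 5. *The supremum of $Ef(X)$ over all minorants for $m$ with rational coefficients is $\pi(m)$.*

PROOF. Let $\gamma$ be the supremum over all real minorants. Clearly $\gamma\le\pi(m)$. On the space of polynomially bounded functions on the nonnegative integers, define

$$\tau(g)=\inf\{Ef(X):f\text{ is a polynomial and }f\ge g\}.$$

This is a finite sublinear functional. By the Hahn–Banach theorem, there is a linear functional $\Lambda\le\tau$ with $\Lambda(-I_m)=\tau(-I_m)=-\gamma$. The inequality $\Lambda\le\tau$ implies that $\Lambda$ is positive and that $\Lambda(f)=Ef(X)$ for every polynomial $f$.

Put $q_i=\Lambda(I_i)\ge0$. For $j\ge0$, $M\ge1$ and integers $x\ge0$,

$$0\le x^j-\sum_{i\le M}i^jI_i(x)\le\frac{x^{j+1}}M.$$

Apply $\Lambda$ and let $M\to\infty$. This shows that $q\in\mathcal S$, and so $\pi(m)\le q_m=\gamma$.

Finally, lowering the coefficients of a minorant to nearby rationals leaves it a minorant and changes its expectation arbitrarily little. □

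Enumerating minorants thus gives convergence, but no rate. For the rate we need an explicit family. We multiply an interpolating polynomial by a damping factor built from a Chebyshev polynomial. This idea comes from work on approximate inclusion–exclusion and symmetric Boolean functions (Kahn, Linial and Samorodnitsky, 1996; Sherstov, 2018). Here the approximation must be one-sided and must hold on an unbounded set.

Let $b\ge1$ be an integer, let $d\ge1$ be odd, and put $a=bd^2$. With $T_d$ the Chebyshev polynomial of the first kind, define the polynomial

$$\varphi(x)=\frac{b}{2x}\left(1-T_d\Big(1-\frac{2x}a\Big)\right)$$

of degree $d-1$. For $0\le m\le b$, choose $R=R_m\in\{17b,17b+1\}$ with $R-m$ odd, and set

$$f_m(x)=\left(\frac{\varphi(x)}{\varphi(m)}\right)^{R}\prod_{\substack{0\le j\le R\\ j\ne m}}\frac{x-j}{m-j}.\tag{6}$$

LEMMA 6. *Explicit minorants. If $18bd\le n$, then $f_m$ is a minorant for $m$ of degree at most $n$, and*

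$$\sum_{m=0}^bEf_m(X)\ge1-2P(X>b)-E\big[(4X/a)^n\big].$$

PROOF. We have $|T_d(y)|\le1$ on $[-1,1]$. Since $d$ is odd, $-(2|y|)^d\le T_d(y)\le-1$ for $y\le-1$. Therefore

$$0\le\varphi(x)\le\frac bx\max(1,4x/a)^d\qquad(x>0).\tag{7}$$

For $x=a\sin^2\theta$, Fejér's identity and the inequality $|\sin j\theta|\le|j||\sin\theta|$ give

$$\varphi(x)=\frac{\sin^2d\theta}{d^2\sin^2\theta}=1-\frac2{d^2}\sum_{j,l=1}^d\sin^2\big((j-l)\theta\big)\ge1-\frac{(d^2-1)x}{3a}.$$

In particular, $\varphi(m)\ge2/3$ for $0\le m\le b$.

The degree of $f_m$ is $Rd\le18bd$, and $f_m=I_m$ on $\{0,\ldots,R\}$. For $x>R$, the product in (6) is negative because $R-m$ is odd. Thus $f_m$ is a minorant. For such $x$, the absolute value of the product is at most

$$\frac{x^R}{m!\,(R-m)!}\le\frac{(2x)^R}{R!}\le\Big(\frac{2ex}R\Big)^R.$$

Together with (7) and $3e/17<1/2$, this yields

$$|f_m(x)|\le\Big(\frac{3eb}R\Big)^R\max(1,4x/a)^{n}\le2^{-17b}\big(1+(4x/a)^n\big).$$

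Since $(b+1)2^{-17b}\le1$, the sum $\sum_mf_m(x)$ equals $1$ for integers $0\le x\le b$ and is at least $-1-(4x/a)^n$ for integers $x>b$. Take expectations. □

Whether a rational polynomial is a minorant for $m$ can be decided by checking its leading coefficient and its values up to a bound on its roots. Fix a program that lists all pairs $(m,f)$ in which $f$ is a rational minorant for $m$. Put

$$\nu_n=(EX^n)^{1/n},\qquad t_n=\frac{n^2}{3200(n+\nu_n)}.$$

The *moment algorithm* is the algorithm of section 2 with the following stage $n$.

```
Request the moment of order n.  Set b ← floor(t_n).
if b ≥ 1 then
    d ← largest odd integer not exceeding n/(18b)
    Put (m, E f_m(X)) in L_n for m = 0,...,b.
for each pair (m,f) listed in the first n steps of the program do
    if degree(f) ≤ n then put (m, E f(X)) in L_n.
```

The algorithm needs no information about the tail of $p$. Its arithmetic cost is polynomial in $N$.

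THEOREM 3. *The moment algorithm returns $m$ with probability $\pi(m)$. In particular, it is exact for every determinate law. Conversely, any algorithm that is exact for all finitely supported laws returns $m$ with probability at most $\pi(m)$. Such an algorithm fails to halt with positive probability whenever $p$ is indeterminate.*

PROOF. All listed bounds come from minorants, and every rational minorant is eventually used. The first assertion follows from Lemmas 1 and 5.

For the converse, fix $q\in\mathcal S$, $m$ and $n$. Richter's theorem (1957) states that, given a probability measure and finitely many integrable functions, some finitely supported probability measure on the same space gives them the same integrals. Hence there is a finitely supported law $q'$ with the same first $n$ moments as $p$ and with $q'_m=q_m$.

The probability of returning $m$ with $N\le n$ is the same under $p$ and $q'$. It is therefore at most $q_m$. Let $n\to\infty$ and take the infimum over $q$. □

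The converse bears on a remark in section 11 of Devroye (1991). One might hope that an indeterminate sequence makes the task easier, since any law with those moments would be acceptable. An algorithm that handles all finitely supported laws cannot make use of this freedom.

## 7. Expected cost per random variate in the moment problem.

For $\alpha>0$ and $\sigma\ge1$, let $\mathcal C(\alpha,\sigma)$ be the class of laws with

$$E\exp\big((X/\sigma)^\alpha\big)\le2.$$

The symbols $C_\alpha$ and $c_\alpha$ denote positive constants that depend only on $\alpha$ and may change from line to line.

THEOREM 4. *For every law with finite moments and every $n\ge1$, the moment algorithm satisfies*

$$P(N>n)\le2P(X+1>t_n)+2^{-n},\tag{8}$$

*where $X$ on the right has law $p$. In each of the following cases, the algorithm is exact.*

*(i) If $k(s)<\infty$ for some $s>1$, then*

$$EN\le2+\log k(s)+6400\Big(1+\frac1{\log s}\Big)(1+EX).$$

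*(ii) If $p\in\mathcal C(\alpha,\sigma)$ with $\alpha>1/2$, then*

$$EN\le C_\alpha\,\sigma^{2\alpha/(2\alpha-1)}.$$

PROOF. Inequality (8) is trivial if $t_n<1$. Otherwise $b\ge1$ and $n/b\ge3200$. Then

$$d\ge\frac n{18b}-2\ge\frac n{20b},\qquad a=bd^2\ge\frac{n^2}{400b}\ge8\nu_n.$$

Thus $E[(4X/a)^n]\le2^{-n}$. Also $P(X>b)=P(X>t_n)$, so Lemmas 1 and 6 give (8).

For (i), put $\lambda=\log s$. The inequality $x^n\le(n/(e\lambda))^ne^{\lambda x}$ shows that $\nu_n\le n/\lambda$ when $n\ge\log k(s)$. For these $n$, the event $X+1>t_n$ implies

$$n<3200(1+1/\lambda)(X+1).$$

In $EN=\sum_{n\ge0}P(N>n)$, bound the terms with $n=0$ or $n<\log k(s)$ by one, and use (8) for the others.

For (ii), the inequality $y^{n/\alpha}\le(n/(\alpha e))^{n/\alpha}e^y$ gives $\nu_n\le2\sigma n^{1/\alpha}$. Therefore

$$t_n\ge\min\left(\frac n{6400},\ \frac{n^{2-1/\alpha}}{12800\,\sigma}\right).$$

Put $\gamma=\alpha/(2\alpha-1)$. Summing (8), we obtain

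$$EN\le2+12800\,E(X+1)+2\,(12800\,\sigma)^\gamma E\big[(X+1)^\gamma\big].$$

On the class, $E(X+1)\le C_\alpha\sigma$ and $E[(X+1)^\gamma]\le C_\alpha\sigma^\gamma$. Since $2\gamma>1$ and $\sigma\ge1$, the bound follows.

In both cases $EN<\infty$, so Lemma 1 gives exactness. □

Jensen's inequality gives $EX\le\log k(s)/\log s$. Taking $s=3$ in (i), we obtain $EN=O(1+\log k(3))$, in place of the bound $c+k(3)$ in Lemma 7 of Devroye (1991).

As an example, consider the geometric law with mean $\mu\ge1$. It violates the condition that $k(s)<\infty$ for some $s>2$. However, $k(1+1/(2\mu))=2$, so (i) gives $EN=O(\mu^2)$.

## 8. Lower bounds in the moment problem.

Suppose that $p$ and $q$ have the same moments up to order $n$, and that an algorithm is exact for both. The probability that it returns $m$ with $N\le n$ is the same for the two laws, and is at most $\min(p_m,q_m)$. Hence, under either law,

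$$P(N>n)\ge1-\sum_m\min(p_m,q_m).\tag{9}$$

We need pairs of laws with light tails, disjoint supports and many common moments. We obtain them from divided differences on nodes near the squares, an idea used for dual polynomials by Špalek (2008) and by Bun and Thaler (2013). To obtain the required tails, we use blocks of nodes whose sizes decrease at dyadic scales.

LEMMA 7. *Laws with many common moments. Let $\alpha\ge1/2$, let $\kappa\ge1$ and $j\ge0$ be integers, and put $r=2^j$. For $R\in D=\{1,2,4,\ldots,r\}$, set*

$$\kappa_R=\kappa\lceil R^{2\alpha-1}\rceil,\qquad K=\sum_{R\in D}\kappa_R.$$

*There are finitely supported laws $p^+$ and $p^-$ with disjoint supports and equal moments up to order $\lceil r^{2\alpha}\rceil$. Under either law,*

$$E\exp\left(\kappa\Big(\frac X{112K}\Big)^\alpha\right)\le\exp\big(10^{8\alpha}\kappa\big).$$

PROOF. For $1\le l\le r$, put $K_l=\sum_{R\in D,\,R\ge l}\kappa_R$. Define disjoint blocks of integers by

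$$B_0=\{0,\ldots,3K\},\qquad B_l=\{6Kl^2+v:0\le v<K_l\}.$$

Their union $S$ has $3K+1+\sum_RR\kappa_R\ge r^{2\alpha}+4$ points. For $x\in S$, let

$$w(x)=\prod_{y\in S\setminus\{x\}}\frac1{x-y}.$$

These are the weights of a divided difference. Thus $\sum_xw(x)g(x)=0$ for every polynomial $g$ of degree at most $|S|-2$. In particular, the positive and negative parts of $w$ have the same total mass $Z\ge|w(0)|$. Dividing them by $Z$ gives laws $p^+$ and $p^-$ with disjoint supports and the required common moments.

It remains to bound the tails. For $x\in B_u$ with $u\ge2$,

$$\frac{|w(x)|}{|w(0)|}=\prod_{y\in S\setminus\{0,x\}}\frac y{|x-y|}.\tag{10}$$

We estimate the contributions of the blocks separately.

*The block $B_0$.* Each of its $3K$ factors is at most $1/(2u^2-1)\le u^{-2}$. Their product is at most $u^{-6K}$.

*The block $B_u$.* Each numerator is at most $7Ku^2$. If $x=6Ku^2+v$, the product of the denominators is

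$$v!\,(K_u-1-v)!\ge\frac{(K_u-1)!}{2^{K_u-1}}.$$

The contribution is therefore at most

$$\frac{(14Ku^2)^{K_u-1}}{(K_u-1)!}\le e^{14K}u^{2K}.$$

*The blocks $B_l$ with $l\ne0,u$.* Since $|u^2-l^2|\ge(u-l)^2\ge1$, each factor is at most

$$\frac{l^2+1/6}{|u^2-l^2|-1/6}\le\frac{l^2}{|u^2-l^2|}\exp\left(\frac1{6l^2}+\frac1{5(u-l)^2}\right).$$

We have $K_l\le K$ and $\pi^2/36+\pi^2/15<1$. The total contribution of these blocks is thus at most

$$e^K\prod_{R\in D}G_R^{\kappa_R},\qquad G_R=\prod_{\substack{1\le l\le R\\l\ne u}}\frac{l^2}{|u^2-l^2|}.$$

If $R\ge u$, direct calculation gives

$$G_R=\frac{2(R!)^2}{(R-u)!\,(R+u)!}\le2.$$

If $R<u$, then $G_R\le1$, because $\prod_{l\le R}(u-l)\ge R!$. If $R\le u/2$, every factor is at most $1/3$, and so $G_R\le e^{-R}$.

Some $R\in D$ lies in $(u/4,u/2]$, and it satisfies $R\kappa_R\ge\kappa(u/4)^{2\alpha}$. Combining the three contributions, we see that (10) is at most

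$$e^{16K}u^{-4K}\exp\big(-\kappa(u/4)^{2\alpha}\big).$$

The block $B_u$ has at most $K\le e^K$ points, and $e^{17}<10^8$. For $u>10^4$, it follows that

$$p^\pm(B_u)\le(e^{17}u^{-4})^K\exp\big(-\kappa(u/4)^{2\alpha}\big)\le u^{-2}\exp\big(-\kappa(u/4)^{2\alpha}\big).$$

On $B_u$ with $u\ge1$, we have $x/(112K)\le(u/4)^2$. The blocks with $u>10^4$ therefore contribute at most $1$ to the expectation in the lemma. The others, including $B_0$, contribute at most $\exp(2500^{2\alpha}\kappa)$. The sum is at most $\exp(10^{8\alpha}\kappa)$. □

THEOREM 5. *Consider any algorithm that requests moments and is exact for the finitely supported members of $\mathcal C(\alpha,\sigma)$. Let $N$ be the highest order requested, and take suprema over these members.*

*(i) If $\alpha>1/2$ and $\sigma\ge1$, then $\sup EN\ge c_\alpha\sigma^{2\alpha/(2\alpha-1)}$.*

*(ii) If $0<\alpha\le1/2$ and $\sigma\ge2\cdot10^6$, then $\sup EN=\infty$.*

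PROOF. For (i), use Lemma 7 with $\kappa=1$. A geometric sum gives $K\le C_\alpha r^{2\alpha-1}$. With $\theta=10^{-8\alpha}\log2$, Jensen's inequality gives

$$E\exp\big(\theta\,(X/(112K))^\alpha\big)\le2.$$

Hence there is a constant $A_\alpha$ such that $p^+$ and $p^-$ belong to $\mathcal C(\alpha,\sigma)$ whenever $\sigma\ge A_\alpha r^{2\alpha-1}$.

If $\sigma\ge A_\alpha$, take the largest power of two $r$ satisfying this inequality. By (9), with probability one under either law,

$$N>r^{2\alpha}\ge2^{-2\alpha}(\sigma/A_\alpha)^{2\alpha/(2\alpha-1)}.$$

If $1\le\sigma<A_\alpha$, note that the point mass at $0$ and the uniform law on $\{0,1\}$ both belong to the class. Inequality (9) with $n=0$ gives $EN\ge1/2$. This proves (i) after adjusting $c_\alpha$.

For (ii), use Lemma 7 with exponent $1/2$ and $\kappa=\lceil112(j+1)/\sigma\rceil$. Then $K=\kappa(j+1)$, and

$$\kappa\Big(\frac x{112K}\Big)^{1/2}\ge\Big(\frac x\sigma\Big)^{1/2}\ge\Big(\frac x\sigma\Big)^\alpha-1\qquad(x\ge0).$$

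Under either of $p^+$ and $p^-$, we therefore have

$$E\exp\big((X/\sigma)^\alpha\big)\le\frac1\eta,\qquad\eta=\exp(-1-10^4\kappa).$$

Mix each of these laws, with weight $\eta$, with the point mass at $0$. Both mixtures belong to $\mathcal C(\alpha,\sigma)$. They share their first $2^j$ moments, and the right side of (9) equals $\eta$. Hence

$$EN\ge2^j\eta\ge2^j\exp\big(-1-10^4-0.56(j+1)\big).$$

Since $0.56<\log2$, this tends to infinity with $j$. □

Theorems 4 and 5 determine the minimax expected order on $\mathcal C(\alpha,\sigma)$, for $\alpha>1/2$, up to a factor depending only on $\alpha$. The upper bound is attained without knowledge of $\alpha$ or $\sigma$, while the lower bound holds even when both are known.

At $\alpha=1/2$, every law in the class is determinate by Hardy's criterion, which states that $Ee^{c\sqrt X}<\infty$ for some $c>0$ implies determinacy on the half-line (see Lin, 2017). There the moment algorithm is exact, but for large $\sigma$ no algorithm has bounded expected order.

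Theorem 5 concerns the highest order requested. We have not determined whether an algorithm that skips orders can make substantially fewer queries.
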